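# A Sharp Rate Condition for Constructing Stochastic Control Lyapunov–Barrier Functions on Compact Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without noise, a strictly compatible control Lyapunov function (CLF) $V$ and control barrier function (CBF) $h$ guarantee safe stabilization on a compact safe set, whatever rates appear in their inequalities. This paper shows that the rates matter for Itô systems and determines which rates suffice. We consider control-affine systems with unconstrained inputs, a compact safe set, and a strictly compatible pair, and assume that the control authority over $h$ dominates the noise in $h$ near the boundary. Given the two rates and bounds on $V$, $h$, and the noise, we formulate a concavity test for one scalar differential equation. If the test passes, every such system has a control Lyapunov–barrier function $W=F(V,h)$, which yields safe stabilization with probability one. If it fails, some smooth planar single-input system satisfies all the assumptions, yet has an open set of initial states from which no input can approach the origin safely. For linear rates $aV$ and $bh$ and any positive noise bound, the test reads $a/b\ge1-\underline v/\bar v$, where $\underline v$ bounds $V$ from below on the boundary and $\bar v$ bounds it from above on the safe set.

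## I. Introduction

A standard route to safe stabilization is to design a control Lyapunov function (CLF) $V$ and a control barrier function (CBF) $h$, and to select an input that satisfies both of their inequalities [1]. For deterministic systems on a compact safe set, strict compatibility at the boundary already yields a single control Lyapunov–barrier function (CLBF) [2], [3], and Zubov equations describe maximal CLBFs [4]. Wang and Krstić [5] construct proper CLBFs of the form $F(V,h)$ from the weight $\kappa=-F_s/F_v$ and its characteristic curves. Their power-type family $V/h^c$ involves a comparison of the CLF and CBF rates. For linear rates, this comparison can always be met by taking $c$ small.

For Itô systems, CLFs [6] and CBFs [7] are defined through the infinitesimal generator. The zeroing CBF inequality alone does not ensure almost-sure safety [8], and strengthened inequalities that do are given in [8], [9]. Stochastic Lyapunov–barrier functions have been used for predictive control [10] and for reach-avoid-stay specifications [11], and converse results are available for reach-avoid verification [12]. To our knowledge, it has not been determined when compatibility of a stochastic CLF with a zeroing CBF implies that safe stabilization is possible at all.

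The closest ideas come from conditioned processes. Doob's transform [13] keeps a diffusion in a domain by adding a logarithmic-gradient drift, and has been applied to controlled invariance [14]. Champagnat and Villemonais [15], [16] study quasi-stationarity through the quotient of two Lyapunov functions, by comparing a decay rate with a survival rate. These ideas suggest that $V/h$ is a CLBF when the noise enters with the input and the CLF rate exceeds the CBF rate. They do not tell whether any rate condition is needed once arbitrary controllers are allowed.

This paper asks whether the rate comparison in [5] becomes a real limitation under noise and, if so, what its exact form is. The starting point is that noise adds the *curvature* of the characteristics to the decrease condition. Deterministic constructions bend the characteristics sharply in a thin layer near the boundary, and under noise this bending must be paid for by the decay of the CLF.

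The main result is a dichotomy for compact safe sets and unconstrained inputs, under the noise assumption (A3) below. A concavity test is applied to the rates and to bounds on $V$, $h$, and the noise. If it fails, a system satisfying all the inequalities cannot be safely stabilized even with positive probability (Theorem 1). If it passes, every such system has a CLBF $F(V,h)$ (Theorem 2). The rates may be nonlinear, and the noise may be degenerate and need not enter with the input. The test is exact for the class of systems sharing the given data; a particular member may be safely stabilizable although the test fails. We also solve the test for a linear CBF rate and give closed-form CLBFs for noise that enters with the input.

## II. Preliminaries and Problem Formulation

*Notation*: We write $[r]_+:=\max\{r,0\}$ and $[r]_-:=\max\{-r,0\}$. For a scalar function $\phi$ and a matrix field $g$, $L_g\phi:=\nabla\phi^\top g$. Class $\mathcal K$ functions are continuous, strictly increasing on $\mathbb R_{\ge0}$, and zero at zero.

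Consider the Itô system
$$
\mathrm dx=(f(x)+g(x)u)\,\mathrm dt+\sigma(x)\,\mathrm dw, \tag{1}
$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, and a standard Wiener process $w$. The maps $f,g,\sigma$ are locally Lipschitz, with $f(0)=0$ and $\sigma(0)=0$. Inputs are progressively measurable and have locally integrable paths. We speak of *actuator noise* if $\sigma=g\nu$ for a locally Lipschitz matrix field $\nu$. The generator is
$$
\mathcal L^u\phi:=L_f\phi+L_g\phi\,u+\tfrac12\operatorname{tr}(\sigma^\top\nabla^2\phi\,\sigma),\qquad \mathcal L:=\mathcal L^0 .
$$
Let $V,h\in C^2(\mathbb R^n)$, and set $\mathcal C:=\{h\ge0\}$, $\operatorname{Int}(\mathcal C):=\{h>0\}$, and $\partial\mathcal C:=\{h=0\}$. Throughout, $h(0)>0$ and $V$ is positive definite on $\mathcal C$.

**Definition 1 (CLBF).** A function $W\in C^2(\operatorname{Int}(\mathcal C))$ is a *CLBF* for (1) if it is positive definite, its sublevel sets are compact subsets of $\operatorname{Int}(\mathcal C)$, and
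$$
L_gW(x)=0\implies\mathcal LW(x)<0,\qquad x\in\operatorname{Int}(\mathcal C)\setminus\{0\}. \tag{2}
$$
A CLBF for $h\equiv1$ is called a *global CLF*.

This is the definition of [5] with $L_f$ replaced by $\mathcal L$. Its use rests on a standard argument [6], [17]. Closed-loop solutions are held at the origin if they reach it.

**Lemma 1 (Almost-Sure Safe Stabilization).** *If $W$ is a CLBF, there is a feedback, smooth on $\operatorname{Int}(\mathcal C)\setminus\{0\}$, under which every solution starting at $x_0\in\operatorname{Int}(\mathcal C)$ stays in $\operatorname{Int}(\mathcal C)$ and tends to the origin almost surely. Moreover, $\mathbb P(\sup_tW(x(t))\ge r)\le W(x_0)/r$ for all $r>0$.*

*Proof.* By (2) and a partition of unity, some smooth feedback gives $\mathcal L^uW<0$ on $\operatorname{Int}(\mathcal C)\setminus\{0\}$. Let $\zeta$ be the lifetime of the solution in this set. On $[0,\zeta)$, $W(x(t))$ is a nonnegative local supermartingale. Hence it obeys the stated maximal inequality, and almost surely it has a finite limit and $\int_0^\zeta|\mathcal L^uW|\,\mathrm dt<\infty$. A path with a positive limit stays in a compact subset of $\operatorname{Int}(\mathcal C)\setminus\{0\}$, so that $\zeta=\infty$ and the integral diverges. The limit is therefore zero. ∎

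**Definition 2 (Specification).** A *specification* $\mathsf S=(\alpha,\beta,\theta,\underline v,\bar v,\bar h)$ consists of positive constants $\theta$, $\bar h$, and $\underline v<\bar v$, a locally Lipschitz $\alpha\in\mathcal K$, and a continuous nondecreasing $\beta:[0,\bar h]\to\mathbb R$ with $\beta(0)\le0$. A system $(f,g,\sigma,V,h)$ *meets* $\mathsf S$ if the following hold.

- **(A1)** The set $\mathcal C$ is compact, $V<\bar v$ and $h<\bar h$ on $\mathcal C$, and $V>\underline v$ on $\partial\mathcal C$.
- **(A2)** For each $x\in\mathcal C\setminus\{0\}$, some $u\in\mathbb R^m$ satisfies
$$
\mathcal L^uV<-\alpha(V),\qquad \mathcal L^uh>-\beta(h). \tag{3}
$$
- **(A3)** On $\mathcal C$, $|L_\sigma h|^2\le2\theta$ and $|L_\sigma h|\le K_0(|L_gh|+h)$ for some constant $K_0$.

Condition (A2) is strict compatibility with rates $\alpha$ and $\beta$. The second bound in (A3) excludes noise that crosses the boundary where the input cannot oppose it. It holds automatically for actuator noise, and for arbitrary noise if $L_gh\ne0$ on $\partial\mathcal C$.

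*Problem Statement*: Determine the specifications $\mathsf S$ for which every system meeting $\mathsf S$ can be safely stabilized, and decide whether a CLBF of the form $F(V,h)$ is then always available.

If one imposes $\sigma=0$, every specification guarantees safe stabilization [3].

## III. Curvature of the Characteristics

### A. The Decrease Condition under Noise

Let $F(v,s)$ be $C^2$ with $F_v>0$. Following [5], define the weight $\kappa:=-F_s/F_v$. The level curves $v=\xi(s)$ of $F$ are the characteristics $\xi'=\kappa(\xi,s)$. Along them,
$$
\xi''=D\kappa,\qquad D:=\partial_s+\kappa\,\partial_v .
$$

**Lemma 2 (Weight and Curvature).** *Let $W=F(V,h)$. At every state where $L_gW=0$ and $L_\sigma W=0$, and for every $u$,*
$$
\mathcal LW=F_v\left[\mathcal L^uV-\kappa\,\mathcal L^uh-\tfrac12D\kappa\,|L_\sigma h|^2\right]. \tag{4}
$$

*Proof.* At such a state, $\mathcal LW=\mathcal L^uW$ and $L_\sigma V=\kappa L_\sigma h$. Itô's formula gives
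$$
\mathcal L^uW=F_v\mathcal L^uV+F_s\mathcal L^uh+\tfrac12(\kappa^2F_{vv}+2\kappa F_{vs}+F_{ss})|L_\sigma h|^2 .
$$
Applying $D$ to $F_s+\kappa F_v=0$ shows that the expression in parentheses equals $-F_vD\kappa$. ∎

For actuator noise, $L_gW=0$ implies $L_\sigma W=0$, so (4) decides the decrease condition. By (3) and (A3), the bracket in (4) is negative on any nondecreasing characteristic that satisfies
$$
\beta(s)\xi'+\theta[\xi'']_-\le\alpha(\xi). \tag{5}
$$
Thus the CLF decay must cover both the slope of the characteristic and its concavity.

We also record the product rule for a quotient $Y=\phi/h$:
$$
h\,\mathcal L^uY=\mathcal L^u\phi-Y\mathcal L^uh-L_\sigma Y(L_\sigma h)^\top . \tag{6}
$$
For actuator noise, the last term is cancelled by the drift of Doob's transform [13], [14]:
$$
h\,\mathcal L^{\hat u}Y=\mathcal L^u\phi-Y\mathcal L^uh,\qquad \hat u:=u+\nu\nu^\top(L_gh)^\top/h. \tag{7}
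$$

### B. An Obstruction to Safe Stabilization

The concave curves that attain equality in (5) lead to the following test.

**Definition 3 (Concavity Test).** For $k>0$, let $\xi_k$ solve
$$
\boxed{\theta\xi''=\beta(s)\xi'-\alpha(\xi),\qquad\xi(0)=\underline v,\quad\xi'(0)=k,} \tag{8}
$$
on the largest interval $I_k=[0,\ell_k)\subseteq[0,\bar h)$ on which $\xi_k'>0$ and $\xi_k<\bar v$. The specification $\mathsf S$ *passes the test* if $\xi_k$ is concave on $I_k$ for every $k>0$.

Although (5) is only a sufficient condition for one type of CLBF, failure of the test produces an obstruction to every controller.

**Theorem 1 (Obstruction).** *Suppose that $\mathsf S$ fails the test. Then $\mathsf S$ is met by a $C^\infty$ system with $n=2$, $m=1$, actuator noise, and a disc as safe set, for which:*

1. *$V$ is a global CLF, and some feedback keeps $\operatorname{Int}(\mathcal C)$ invariant almost surely;*
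2. *for some $d>0$, the set $\{x\in\operatorname{Int}(\mathcal C):x_1>d\}$ is nonempty, and every solution starting there satisfies $x_1>d$ until it leaves $\mathcal C$, whatever the input.*

*Proof.* *Step 1: A profile.* Since the test fails, $\xi_k''(s_1)>0$ for some $k$ and some $s_1\in(0,\ell_k)$. Subtract a small positive constant from the right-hand side of (8) and add it to the initial value $\underline v$. Then approximate the resulting solution in $C^2[0,s_1]$ by a polynomial $\xi$. By continuous dependence, this can be done so that, on $[0,s_1]$,
$$
\underline v<\xi<\bar v,\qquad\xi'>0,\qquad\theta\xi''<\beta\xi'-\alpha(\xi), \tag{9}
$$
and so that $\beta\xi'>\alpha(\xi)$ at $s_1$. In particular, $\beta(s_1)>0$. Fix $t_0\in(0,\sqrt{s_1})$ such that
$$
\beta\xi'-\alpha(\xi)>0\quad\text{on }[s_1-t_0^2,s_1]. \tag{10}
$$

*Step 2: The pair.* Choose $h_0\in(s_1,\bar h)$, and set
$$
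h(x):=h_0-|x|^2,\qquad d:=\sqrt{h_0-s_1},\qquad\Gamma:=\{(d,t):t^2\le s_1\}.
$$
The set $\Gamma$ is a chord of $\mathcal C$ on which $h=s_1-t^2$, and each ray from the origin meets it at most once. Hence there are smooth functions $\mu$ and $N$ on $\mathbb R^2\setminus\{0\}$, positively homogeneous of degrees zero and one, with $\underline v<\mu<\bar v$ and $N>0$ everywhere, and with $\mu=\xi(h)$ and $N=1$ on $\Gamma$.

Let $\Phi:(0,\infty)\to(0,\infty)$ be smooth and unbounded, with $\Phi'>0$, $\Phi(1)=1$, and $\Phi(r)=e^{-1/r}$ for small $r$. Take $\Phi$ so close to $1$ on the compact set $N(\partial\mathcal C)$ that
$$
V:=\mu\,\Phi(N),\qquad V(0):=0,
$$
satisfies $\underline v<V<\bar v$ on $\partial\mathcal C$. The function $V$ is smooth, positive definite, and proper, and it equals $\xi(h)$ on $\Gamma$. Moreover, $x^\top\nabla V>0$ for $x\neq0$, and $x^\top\nabla V=V/N\ge V$ near the origin. Since $V$ increases along rays, (A1) holds.

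*Step 3: The system.* Choose a smooth $\nu_2:\mathbb R\to(0,\infty)$ with
$$
\frac{\alpha(\xi(s_1))}{\xi'(s_1)}<\nu_2(0)^2<\beta(s_1),\qquad\vartheta(t):=2t^2\nu_2(t)^2\le\theta, \tag{11}
$$
and with $\vartheta(t)=\theta$ for $|t|\ge t_0$. Such a function is obtained by blending a constant with $\sqrt{\theta/2}/|t|$ close to $t=0$. Let $\nu_1:\mathbb R\to[0,1]$ be smooth, zero near $0$, and equal to $1$ at $d$. For $K>0$, consider
$$
\mathrm dx=-K(x_1-d)^2x\,\mathrm dt+\begin{bmatrix}0\\1\end{bmatrix}\big(u\,\mathrm dt+\nu_1(x_1)\nu_2(x_2)\,\mathrm dw\big). \tag{12}
$$
This system has actuator noise and $|L_\sigma h|^2\le2\vartheta(x_2)$, so (A3) holds.

*Step 4: Compatibility.* At $(d,t)\in\Gamma$ the drift vanishes and only derivatives in $x_2$ enter the generator. Thus
$$
\mathcal L^uh=-2tu-\nu_2(t)^2,\qquad\mathcal L^uV=\xi'(h)\,\mathcal L^uh+\vartheta(t)\,\xi''(h).
$$
For $t=0$, (3) follows from (11). For $t\ne0$, we claim that $\vartheta\xi''<\beta\xi'-\alpha(\xi)$. If $|t|\ge t_0$, this is (9). Otherwise it is a convex combination of (9) and (10). Choosing $u$ so that $\mathcal L^uh$ is slightly larger than $-\beta(h)$ then gives (3).

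At every other nonzero state of $\mathcal C$, the drift contributes a negative multiple of $K$ to $\mathcal L^uV$ and a positive multiple of $K$ to $\mathcal L^uh$. The sets on which (3) is solvable are therefore relatively open, increase with $K$, and cover $\mathcal C\setminus\{0\}$. Near the origin, $\sigma=0$, $\beta(h)\ge\beta(s_1)>0$, $x^\top\nabla V\ge V$, and $\alpha(V)=O(V)$. Hence $u=0$ satisfies (3) on a fixed punctured neighborhood of the origin for all large $K$. By compactness of the rest of $\mathcal C$, (A2) holds for some $K$.

*Step 5: The two assertions.* The first inequality in (3) is solvable on an open set $O\supset\mathcal C\setminus\{0\}$. Add $-K_1(x)x$ to the drift, where $K_1\ge0$ is smooth, vanishes on $\mathcal C$, and is sufficiently large off $O\cup\{0\}$. This makes $V$ a global CLF and changes nothing on $\mathcal C$.

By (A2) and a partition of unity, some smooth feedback $u$ gives $\mathcal L^uh>0$ near $\partial\mathcal C$. By (7) with $\phi=1$, the function $\mathcal L^{\hat u}(1/h)=-\mathcal L^uh/h^2$ is bounded above on $\operatorname{Int}(\mathcal C)$. Dynkin's formula then shows that, under $\hat u$, the boundary is almost surely never reached. This proves assertion 1.

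As long as $x\in\mathcal C$, the first coordinate obeys $\dot x_1=-Kx_1(x_1-d)^2$ for every input. Since $d$ is an equilibrium of this equation, assertion 2 follows. ∎

In this system, stabilization and safety are each achievable, and the two inequalities are compatible at every nonzero safe state. Nevertheless, a trajectory can pass the chord $\Gamma$ only by leaving the safe set.

## IV. Construction of CLBFs

### A. Construction via Envelopes

When the test passes, it is natural to use the curves $\xi_k$ as characteristics. They may cross, however, and then do not define a weight. We use their running maximum instead, smoothed by a logarithm of an integral of exponentials. This classical smoothing, applied to barriers in [3], only adds convexity, which is harmless in (5).

**Theorem 2 (Envelope Construction).** *Suppose that $\mathsf S$ passes the test. For every system meeting $\mathsf S$, there is $F\in C^2(\mathbb R\times(0,\bar h))$ with $F_v>0$ and $F_s\le0$ such that $W=F(V,h)$ is a CLBF and $W=V$ near the origin.*

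*Proof.* The set $\mathcal C_0:=\{x\in\mathcal C:V\ge\underline v\}$ is compact, contains $\partial\mathcal C$, and omits the origin. By (A2), there are $\varepsilon>0$ and a finite set of input values such that, at each $x\in\mathcal C_0$, one of them satisfies
$$
\mathcal L^uV\le-\alpha(V)-\varepsilon,\qquad\mathcal L^uh\ge-\beta(h)+\varepsilon. \tag{13}
$$
Choose $\delta>0$ such that $V<\bar v-\delta$ and $\alpha(V+\delta)\le\alpha(V)+\varepsilon/2$ on $\mathcal C$, and $V>\underline v+\delta$ on $\partial\mathcal C$. Choose $s_*\in(0,\bar h)$ with $\beta(s_*)\le\varepsilon/2$.

*Step 1: A continuous family of curves.* Fix $k_0>0$ with $\beta(\bar h)k_0<\alpha(\underline v)$. For $k\ge0$, let $\eta_k$ solve
$$
\theta\eta''=-\min\{1,\eta'/k_0\}\,[\alpha(\eta)-\beta\eta']_+,\qquad\eta(0)=\underline v,\quad\eta'(0)=k. \tag{14}
$$
The right-hand side is locally Lipschitz in $(\eta,\eta')$, and constants are solutions. Hence $0\le\eta_k'\le k$, and $\eta_k$ exists and is concave on $[0,\bar h]$. The functions $\eta_k,\eta_k',\eta_k''$ are continuous in $(k,s)$. We claim that
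$$
\beta\eta_k'-\theta\eta_k''\le\alpha(\eta_k)\quad\text{wherever }\eta_k<\bar v. \tag{15}
$$
By (14), it suffices to show that $\alpha(\eta_k)-\beta\eta_k'\ge0$ there. Where $\eta_k'\le k_0$, this follows from the choice of $k_0$. On the initial interval $\{s\in I_k:\xi_k'>k_0\}$, the test gives $\alpha(\xi_k)-\beta\xi_k'\ge0$. Thus $\xi_k$ solves (14) and equals $\eta_k$ on that interval. Beyond it, $\eta_k'\le k_0$ or $\eta_k\ge\bar v$. This proves (15).

Let $B:=\max|\beta|$. If $\eta_k<\bar v$ on $[0,s_*]$, then $\theta\eta_k''\ge-\alpha(\bar v)-B\eta_k'$, and so
$$
\eta_k'\ge ke^{-Bs_*/\theta}-\alpha(\bar v)s_*/\theta\quad\text{on }[0,s_*].
$$
This is impossible for large $k$. Fix $k_*>0$ with $\eta_{k_*}(s_*)\ge\bar v$, and set $R:=\underline v+k_*$. Finally, define $\gamma_\tau\equiv\tau$ for $\tau\le\underline v$, and $\gamma_\tau:=\eta_{\tau-\underline v}$ for $\tau\ge\underline v$.

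*Step 2: A smooth envelope.* For $M\ge1$, let
$$
G(r,s):=\max_{\tau\le r}\gamma_\tau(s),\qquad X(r,s):=\frac1M\ln\int_{-\infty}^r\frac{M^4(r-\tau)^3}{6}\,e^{M\gamma_\tau(s)}\,\mathrm d\tau .
$$
Then $X\in C^2(\mathbb R\times[0,\bar h])$, $X_r>0$, and $X(r,s)=r$ for $r\le\underline v$.

On $Q:=[\underline v,R+1]\times[0,\bar h]$, the integral is at most $C_1M^4e^{MG}$, with $C_1$ independent of $M$. By uniform continuity, $\gamma_\tau(s)\ge G-\delta/2$ on an interval of some fixed length $l>0$ to the left of a maximizing $\tau$. The integral is therefore at least $M^4l^4e^{M(G-\delta/2)}/24$. Fix $M$ so large that
$$
|X-G|<\delta\quad\text{on }Q. \tag{16}
$$

Let $\langle\cdot\rangle$ denote the average over $\tau$ with density proportional to the integrand. Differentiation gives
$$
X_s=\langle\gamma'\rangle\ge0,\qquad X_{ss}=\langle\gamma''\rangle+M\big(\langle\gamma'^2\rangle-\langle\gamma'\rangle^2\big)\ge\langle\gamma''\rangle .
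$$
Since $\gamma_\tau''\le0$, it follows that $[X_{ss}]_-\le-\langle\gamma''\rangle$. At a point of $Q$ where $X<\bar v-\delta$, every curve in the average lies below $X+\delta<\bar v$. The constant curves have zero derivatives, and the others satisfy (15). Averaging gives, at every such point,
$$
\beta X_s+\theta[X_{ss}]_-\le\alpha(X+\delta). \tag{17}
$$

*Step 3: A proper composition.* Let $q$ be smooth with $0\le q'\le1$, $q(r)=r$ for $r\le R$, and $q(r)$ equal to a constant $q_\infty$ for $r\ge R+1$. Set $\rho(r):=r-q(r)\ge0$ and
$$
\Xi(r,s):=X(q(r),s)+\rho(r)s .
$$
For $s>0$, we have $\Xi_r=q'X_r+(1-q')s>0$, and $\Xi(\cdot,s)$ maps $\mathbb R$ onto $\mathbb R$. The equation $\Xi(F^0(v,s),s)=v$ therefore defines a $C^2$ function $F^0$ with $F^0_v>0$. Its characteristics are the curves $\Xi(r,\cdot)$, so
$$
\kappa=X_s+\rho\ge0,\qquad D\kappa=X_{ss},
$$
where $X$ and its derivatives are evaluated at $(q(r),s)$.

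Let $U:=F^0(V,h)$. Then $U=V$ where $V\le\underline v$, and $U>\underline v$ elsewhere. By (16), $X(q_\infty,0)<\underline v+\delta$, so $\tilde V:=V-X(q_\infty,h)$ is positive on $\partial\mathcal C$. Consequently,
$$
U=q_\infty+\tilde V/h\quad\text{for all sufficiently small }h>0. \tag{18}
$$
Hence $U$ is positive definite and proper on $\operatorname{Int}(\mathcal C)$.

*Step 4: Decrease where the noise is tangent to the level set.* Let $x\in\mathcal C_0\cap\operatorname{Int}(\mathcal C)$ satisfy $L_gU=0$ and $L_\sigma U=0$. Put $r=U(x)$ and $s=h(x)$. Then $(q(r),s)\in Q$ and $X\le V<\bar v-\delta$, so (17) applies.

If $\rho(r)>0$, then $q(r)\ge R$, and this forces $s<s_*$. Indeed, $s\ge s_*$ would give $G\ge\eta_{k_*}(s_*)\ge\bar v$, contrary to (16). In all cases, therefore, $\rho(\beta-\varepsilon)\le0$. By (4), (13), (A3), and (17),
$$
\begin{aligned}
\mathcal LU/F^0_v&\le-\alpha(V)-\varepsilon+(X_s+\rho)(\beta-\varepsilon)+\theta[X_{ss}]_-\\
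&\le-\alpha(V)-\varepsilon+\alpha(V+\delta)\le-\varepsilon/2 .
\end{aligned}
$$

*Step 5: Decrease near the boundary.* Let $Y:=\tilde V/h$, and consider states with $L_gU=0$ and $h$ small, so that (18) holds. The first and second derivatives of $\tilde V$ are bounded. From $L_gY=0$ we obtain $L_gh=L_g\tilde V/Y=O(h)$. By (A3), $L_\sigma h=O(h)$, and hence
$$
L_\sigma Y=(L_\sigma\tilde V-YL_\sigma h)/h=O(1/h).
$$
With $u$ from (13), the identity (6) gives
$$
h\,\mathcal LU=h\,\mathcal L^uY\le O(1)-\varepsilon Y/2 .
$$
The right-hand side is negative once $h$ is sufficiently small.

*Step 6: Relabeling the level sets.* Let
$$
Z:=\{x\in\operatorname{Int}(\mathcal C)\setminus\{0\}:L_gU=0,\ \mathcal LU\ge0\}.
$$
By (A2), $Z$ contains no state with $V<\underline v$. By Step 5, it contains no state near $\partial\mathcal C$. Thus $Z$ is compact, and Step 4 shows that $L_\sigma U\ne0$ on $Z$. Choose $\Lambda>0$ with $\mathcal LU<\frac\Lambda2|L_\sigma U|^2$ on $Z$. Let $\lambda\ge0$ be continuous, compactly supported in $(0,\infty)$, and equal to $\Lambda$ on $U(Z)$. Define $\psi$ by $\psi(0)=0$ and $\psi'(r)=\exp(-\int_0^r\lambda)$.

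The derivative $\psi'$ has a positive lower bound, so $W:=\psi(U)$ is positive definite and proper. It equals $V$ near the origin. Finally,
$$
L_gW=\psi'(U)L_gU,\qquad\mathcal LW=\psi'(U)\left[\mathcal LU-\tfrac12\lambda(U)|L_\sigma U|^2\right],
$$
which gives (2) both on and off $Z$. The theorem holds with $F=\psi\circ F^0$. ∎

In [5], the function $\psi$ that labels the characteristics has no effect on the decrease condition. Here it absorbs the noise that crosses the level sets. For actuator noise, $Z$ is empty and $\psi$ may be the identity.

**Corollary 1 (Exact Characterization).** *For any specification $\mathsf S$, the following are equivalent.*

1. *$\mathsf S$ passes the concavity test.*
2. *Every system meeting $\mathsf S$ has a CLBF of the form $F(V,h)$.*
3. *Every system meeting $\mathsf S$ can be steered from any state in $\operatorname{Int}(\mathcal C)$ into any neighborhood of the origin, without leaving $\mathcal C$, with positive probability.*

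*Proof.* Theorem 2 gives 1 ⇒ 2, Lemma 1 gives 2 ⇒ 3, and Theorem 1 gives 3 ⇒ 1. ∎

Thus, whenever the data in $\mathsf S$ guarantee safe stabilization by any method, a function of $V$ and $h$ certifies it.

### B. Closed-Form Conditions and Constructions

For a linear CBF rate, the test can be solved explicitly.

**Corollary 2 (Linear CBF Rate).** *Let $\beta(s)=bs$ with $b>0$. For any $\theta,\bar h>0$, the test passes if and only if*
$$
\alpha(v)\ge b(v-\underline v),\qquad\forall v\in[\underline v,\bar v]. \tag{19}
$$
*For $\alpha(v)=av$, this condition is*
$$
\boxed{\frac ab\ge1-\frac{\underline v}{\bar v}.} \tag{20}
$$

*Proof.* Assume (19). We have $\xi_k''(0)<0$. If $\xi_k''$ had a first zero $s_1\in I_k$, strict concavity on $[0,s_1]$ would give
$$
bs_1\xi_k'(s_1)<b(\xi_k(s_1)-\underline v)\le\alpha(\xi_k(s_1)).
$$
By (8), $\xi_k''(s_1)<0$, a contradiction.

If (19) fails, it fails at some $v_1\in(\underline v,\bar v)$. The function $y(t):=\xi_k(t/k)$ solves $\theta k^2y''=bty'-\alpha(y)$ with $y(0)=\underline v$ and $y'(0)=1$. As $k\to\infty$, this solution tends to $\underline v+t$ in $C^1[0,t_1]$, where $t_1:=v_1-\underline v$. For large $k$, it follows that $t_1/k\in I_k$ and $y''(t_1)>0$, so the test fails. For linear $\alpha$, it suffices to check (19) at $v=\bar v$, which gives (20). ∎

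The threshold (20) does not relax as $\theta\to0$, although no rate condition is needed when $\sigma=0$. The obstructing system depends on $\theta$.

Under (19) and actuator noise, straight characteristics suffice for every system meeting $\mathsf S$. Let $q$ be smooth with $0\le q'\le1$, $q(r)=r$ for $r\le\underline v$, and $\sup q<\min_{\partial\mathcal C}V$. The equation
$$
V=q(W)+\big(W-q(W)\big)h
$$
defines a positive definite and proper $W$, with $\kappa=W-q(W)$ and $D\kappa=0$. Where $\kappa>0$, we have $b\kappa h=b(V-q(W))\le\alpha(V)$. Thus (5) holds, and $W$ is a CLBF.

A CBF rate with $\beta(0)<0$ prescribes an inward margin at the boundary, and can relax the requirement on $\alpha$ considerably.

**Corollary 3 (Inward Margin).** *Suppose that $\beta(s_0)\le0$ for some $s_0\in(0,\bar h)$. The test passes if*
$$
\int_{\underline v}^{\bar v}\frac{\mathrm dv}{\alpha(v)}\le T:=\frac1\theta\int_0^{s_0}\!\!\int_s^{s_0}\exp\left(-\frac1\theta\int_s^t\beta\right)\mathrm dt\,\mathrm ds. \tag{21}
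$$

*Proof.* With $E(s):=\exp(-\frac1\theta\int_0^s\beta)$, equation (8) reads $(E\xi_k')'=-E\alpha(\xi_k)/\theta$. Suppose that $s_0\in I_k$. Integrating over $[s,s_0]$ and using that $\xi_k$ increases gives
$$
E(s)\xi_k'(s)\ge\frac{\alpha(\xi_k(s))}\theta\int_s^{s_0}E(t)\,\mathrm dt .
$$
Hence $\int_{\underline v}^{\xi_k(s_0)}\mathrm dv/\alpha(v)\ge T$. This contradicts (21), because $\xi_k(s_0)<\bar v$. Therefore $I_k\subseteq[0,s_0)$, where $\beta\le0$ and so $\xi_k''<0$. ∎

If $\beta\le-\beta_0<0$ on $[0,s_0]$, then $T\ge\theta(e^z-1-z)/\beta_0^2$ with $z=\beta_0s_0/\theta$. With a fixed margin, a linear CLF rate that is exponentially small in $1/\theta$ is therefore enough.

The last construction concerns the power-type family of [5] and allows an unbounded safe set. The case $c=1$ is the control version of the quotient argument in [13], [15], [16].

**Proposition 1 (Power-Type Construction).** *Assume actuator noise, that $h$ is bounded on $\mathcal C$, and that the sublevel sets of $V$ in $\mathcal C$ are compact. Let a locally Lipschitz feedback $u$ satisfy (3) on $\operatorname{Int}(\mathcal C)\setminus\{0\}$, with $\alpha(v)=av$, $\beta(s)=bs$, and $a\ge b>0$. Then $V/h^c$ is a CLBF for $1\le c\le a/b$. Under the feedback $\hat u$ in (7), solutions remain in $\operatorname{Int}(\mathcal C)$ almost surely, and*
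$$
\mathbb E\left[\frac{V(x(t))}{h(x(t))}\right]\le e^{-(a-b)t}\,\frac{V(x_0)}{h(x_0)}. \tag{22}
$$

*Proof.* Each set $\{x\in\mathcal C:V\le rh^c\}$ is compact and misses $\partial\mathcal C$, so $V/h^c$ is proper. Its weight is $\kappa=cv/s$, and $D\kappa=c(c-1)v/s^2\ge0$. The bracket in (4) is therefore less than $-(a-cb)V\le0$. Next, (7) gives $\mathcal L^{\hat u}(V/h)<-(a-b)V/h$. Safety follows as in Lemma 1, and (22) follows because $e^{(a-b)t}V/h$ is a nonnegative local supermartingale. ∎

## V. Examples

The first example shows the threshold $a=b$ in explicit formulas on an unbounded safe set, and shows that the rate in (22) is optimal. The second adds noise to an example of [5].

**Example 1 (Sharpness of the Rate $a-b$).** Fix $a,b>0$ and $\omega\in(0,1)$, and consider
$$
\mathrm dx_1=-\left(\frac{a-b\omega^2}2+\frac K{1+x_1^2}\right)x_1\,\mathrm dt,\qquad\mathrm dx_2=u\,\mathrm dt+\frac{\sqrt{2b}\,x_1}{\sqrt{1+x_1^2}}\,\mathrm dw .
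$$
On $\mathcal C=\{|x_2|\le\pi/2\}$, let $V=x_1^2\cos(\omega x_2)+x_2^2$ and $h=\cos x_2$, with $h$ extended to be negative elsewhere. Set $\varphi:=x_1^2/(1+x_1^2)$ and $u=-a(1-\varphi)x_2$. Direct computation gives
$$
\begin{aligned}
\mathcal L^uh+bh&=(1-\varphi)(ax_2\sin x_2+b\cos x_2),\\
\mathcal L^uV+aV&=\varphi\big[(b\omega^2-2K)\cos(\omega x_2)+a\omega x_2\sin(\omega x_2)+2b+2ax_2^2\big]-ax_2^2 .
\end{aligned}
$$
Since $\cos(\omega x_2)\ge\cos(\omega\pi/2)>0$, both inequalities in (3) hold on $\mathcal C\setminus\{0\}$ for large $K$, with rates $aV$ and $bh$.

If $a<b$, choose $\omega^2>a/b$. Then $x_1$ diverges from all large initial values, whatever the input.

If $a>b$, start at $x_0=(z,0)$. As $z\to\infty$, we have $x_1(t)^2/z^2\to e^{-(a-b\omega^2)t}$ for each $t$. Along every safe solution, $V/h\ge\cos(\omega\pi/2)x_1^2$. No safe controller can therefore achieve (22) for all $x_0$ with a rate above $a-b\omega^2$, even with an extra constant factor. Letting $\omega\to1$ shows that $a-b$ is the best rate implied by the hypotheses of Proposition 1. ▲

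**Example 2 (Small Exponents Fail).** Add actuator noise of level $\nu_0\in(0,1)$ to [5, Example 3], written in its transformed coordinates:
$$
\mathrm dz=(y+u)\,\mathrm dt+\nu_0z\,\mathrm dw,\qquad\mathrm dy=u\,\mathrm dt+\nu_0z\,\mathrm dw .
$$
Let $V=(z^2+y^2)/2$, $h=1-z^2$, and $W=V/h^c$. Without noise, $W$ is a CLBF for every $c\in(0,1)$ [5]. With $\kappa=cV/h$, the condition $L_gW=0$ reads $y=-(1+2\kappa)z$. The bracket in (4) then equals
$$
z^2\left[-(1+2\kappa)^2+\nu_0^2(1+\kappa)+2\nu_0^2(1-c)\frac{\kappa z^2}h\right].
$$
For $c\ge1$, this is negative away from the origin, so $W$ is a CLBF. At $z^2=1/(1+5c)$ and $y=-3z$, however, we have $\kappa=1$ and $L_gW=0$, and the expression equals
$$
z^2\left[-9+\frac{8\nu_0^2}5+\frac{2\nu_0^2}{5c}\right].
$$
Hence $W$ is not a CLBF for $0<c\le2\nu_0^2/45$. Decreasing the exponent, which restores the rate condition in the deterministic construction, destroys the decrease condition under noise. ▲

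## VI. Conclusion

Under noise, the decrease condition for $F(V,h)$ involves the curvature of the characteristics as well as the scalar weight, and the comparison of CLF and CBF rates becomes a limitation on safe stabilization itself. For systems with unconstrained inputs satisfying (A1)–(A3), a scalar concavity test decides between two cases. Either every system meeting the specification has a CLBF $F(V,h)$, or one of them cannot be safely stabilized by any controller. The resulting feedback may be unbounded near the boundary and is not asserted to be continuous at the origin. Input constraints, and an exact test for unbounded safe sets with nonlinear rates, are not treated here.
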